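# Bounded-Size Alignment Matrices for a Discrete Hessian Functional and Kron Reduction of Connection Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hessian Eigenmaps minimizes the Dirichlet energy of the gradient of a function. We consider a discrete form of this energy with one unknown gradient in each neighborhood. Gradients are compared through orthogonal transition matrices, and the neighborhoods, local coordinates and weights are arbitrary. Eliminating the gradients leaves a matrix that is generally dense. For $N$ points and any dimension $d$, we prove that this matrix is within a factor $1+\varepsilon$ of an alignment matrix assembled from $O(N/\varepsilon^2)$ subsets whose cardinality depends only on $d$ and $\varepsilon$. For a factor depending only on $d$, it suffices to use $2N$ subsets of at most $2^{d+1}$ points, and the number $2^{d+1}$ is optimal. The subsets carry general rank-one matrices and need not have small diameter. These results follow from an approximate Kron reduction theorem for partially observed connection Laplacians. We also show that a group of transition matrices admits such a reduction, with a uniform factor, if and only if its condition numbers are bounded.

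*Keywords:* Hessian Eigenmaps, Alignment Matrix, Connection Laplacian, Schur Complement, Factor Width

## 1. Introduction

Many methods of manifold learning reduce a geometric problem to a sparse eigenvalue problem. Given points $m_1,\dots,m_N$ on a $d$-dimensional manifold $\mathcal M$, they form an *alignment matrix*

$$\Phi=\sum_i E_iW_iE_i^T, \tag{1}$$

where $E_i$ selects a small subset of the points and $W_i$ is positive semidefinite. Coordinates are then read from the lowest eigenvectors of $\Phi$. Locally Linear Embedding [3], Laplacian Eigenmaps [4], Local Tangent Space Alignment (LTSA) [5] and Hessian Eigenmaps [1] all have this form.

Hessian Eigenmaps is based on the $\mathcal H$-functional $\mathcal H(F)=\int_{\mathcal M}\|H_F\|_F^2\,dm$, where $dm$ may have any positive density. Ye and Zhi [2] defined a discrete Hessian operator on each neighborhood and gave sufficient conditions for the resulting matrix (1) to have the correct null space. They showed that standard neighborhoods can fail and proposed adding further subsets to the collection. They also suggested a spectral comparison of the methods that share the form (1). Lin and Chen [6] later observed that other local affine relations can replace the Hessian estimators.

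This leads to a question about the framework (1) itself. Suppose we may choose both the subsets and the matrices $W_i$. How many points must a subset contain if $\Phi$ is to reproduce a second-order energy as a quadratic form, with no assumption on the sample?

In this paper, we answer this question for a discrete $\mathcal H$-functional $\mathcal H^{dis}$ defined in Section 2. It allows degenerate neighborhoods, inconsistent local coordinates and weights of arbitrary contrast. We prove that there is a matrix (1) with $O(N/\varepsilon^2)$ terms, each involving at most $K(d,\varepsilon)$ points, such that

$$\mathcal H^{dis}(f)\le f^T\Phi f\le(1+\varepsilon)\,\mathcal H^{dis}(f)\qquad\text{for all }f\in\mathbb R^N .$$

If a factor depending only on $d$ is allowed, the smallest subset size that always suffices is exactly $2^{d+1}$.

The underlying theorem concerns Schur complements. A Schur complement of a graph Laplacian is again a graph Laplacian, a fact known as Kron reduction [10]. More generally, matrices (1) with subsets of size two, said to have factor width two [11], are closed under Schur complements. Hansen and Ghrist [12] record this and show that Kron reduction fails in general for vector-valued variables. Kyng, Lee, Peng, Sachdeva and Spielman [13] sparsify Schur complements of connection Laplacians when entire vertex blocks are eliminated. In our problem the data see only some directions at each vertex, and these directions vary arbitrarily. We show that the resulting Schur complement is still close to a matrix of bounded factor width. The theorem of Batson, Spielman and Srivastava [14] then bounds the number of terms.

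Related formulas occur in Whitney extension theory. Shvartsman [15] expressed the trace norm of $L^{2,p}(\mathbb R^2)$, $p>2$, through six-point functionals; see also [16, 17]. Those results use the geometry of Euclidean space, while ours hold on every weighted graph. The strategy of removing one dimension while doubling the number of constraints comes from Lipschitz selection theory [18, 19], where the number $2^d$ also occurs. That theory controls a supremum, and different arguments are needed for a sum of squares.

Our comparison is with the discrete functional, and no continuum limit is asserted. The matrices $W_i$ that we construct are generally not the particular projections used in [2].

Section 2 defines the functional and the networks used to study it. Section 3 proves the approximation theorems. Section 4 determines the optimal subset size and the admissible groups of transition matrices. Section 5 gives an example concerning locality, and Section 6 concludes.

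**Notation.** We identify quadratic forms with symmetric matrices and write $Q\le\Phi$ for pointwise comparison. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The vector of ones is $\mathbf 1$, and $\lambda_j$ is the $j$-th smallest eigenvalue. For an orthogonal projection $P$, we put $P^\perp=I-P$. A linear map on $\mathbb R^N$ has *depth* $r$ if it depends on at most $r$ entries of its argument.

## 2. A Discrete $\mathcal H$-functional

Let $S_1,\dots,S_s$ be nonempty subsets of $\{1,\dots,N\}$, called neighborhoods. Each $v\in S_i$ has a local coordinate $\theta^{(i)}_v\in\mathbb R^d$ and a weight $w_{iv}>0$. Each pair $i<j$ has a weight $c_{ij}\ge0$ and an orthogonal $d\times d$ matrix $O_{ij}$. In practice, $O_{ij}$ aligns two estimated tangent frames, as in [7].

**Definition 2.1.** The discrete $\mathcal H$-functional of $f\in\mathbb R^N$ is

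$$\mathcal H^{dis}(f)=\min_{b_i\in\mathbb R,\ g_i\in\mathbb R^d}\ \sum_{i<j}c_{ij}|g_i-O_{ij}g_j|^2+\sum_i\sum_{v\in S_i}w_{iv}\big(f_v-b_i-g_i^T\theta_v^{(i)}\big)^2 . \tag{2}$$

The second sum asks $g_i$ to be the gradient of $f$ on $S_i$, and the first is the Dirichlet energy of these gradients. Such auxiliary gradient fields are used in [8, 9]. If all $c_{ij}=0$ and all $w_{iv}=1$, then (2) is the LTSA alignment matrix. Positive weights $c_{ij}$ couple the gradients, and the matrix of (2) is then generally dense.

It is convenient to work with a larger class of forms.

**Definition 2.2.** A *network of rank $d$ and depth $r$* is an energy

$$E(f,g)=\sum_{e=(i,j)}c_e|g_i-A_eg_j|^2+\sum_o\big(a_o(f)-\rho_og_{i(o)}\big)^2 \tag{3}$$

on a finite multigraph. Here $g_i\in\mathbb R^d$, $c_e\ge0$, the transition matrices $A_e$ are invertible, the $\rho_o$ are row vectors, and the $a_o$ are linear functionals of depth $r$. The finitely many terms of the second sum are called *observations*. The *effective energy* is $Q(f)=\min_gE(f,g)$. The network is *flat* if every $A_e=I$, and *conformal* if every $A_e$ is a positive multiple of an orthogonal matrix.

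**Definition 2.3.** A quadratic form has *width* $K$ if it is a finite sum of squares of functionals of depth $K$. Equivalently, it has the form (1) with subsets of at most $K$ points. A form $Q$ is *$(K,C)$-representable* if $Q\le\Phi\le CQ$ for some $\Phi$ of width $K$. A network is $(K,C)$-representable if its effective energy is.

Nonnegative combinations of $(K,C)$-representable forms are $(K,C)$-representable. So are their limits. Indeed, we may use one matrix $W_i$ for each subset of at most $K$ points. These matrices are bounded by the trace of $\Phi$, so they converge along a subsequence.

We recall scalar Kron reduction in the form that we need.

**Lemma 2.1.** *Consider a finite graph with nonnegative weights and a set of terminal vertices. There are $C_{kl}\ge0$ such that, for terminal values $x_k$ in any Euclidean space, the minimum of $\sum c_{ij}|x_i-x_j|^2$ over the remaining values equals $\sum_{k<l}C_{kl}|x_k-x_l|^2$.*

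*Proof:* Delete isolated nonterminal vertices and eliminate the others successively, using

$$\min_z\sum_kc_k|z-x_k|^2=\sum_{k<l}\frac{c_kc_l}{\sum_jc_j}|x_k-x_l|^2 . \qquad ∎$$

Applying this identity to each $b_i$ in (2) shows that **$\mathcal H^{dis}$ is the effective energy of a conformal network of rank $d$ and depth $2$**.

We also use the following published result.

**Theorem 2.1** (Batson, Spielman and Srivastava [14]). *Let $\Phi=\sum_i\xi_i\xi_i^T$ be a finite sum with $\xi_i\in\mathbb R^N$, and let $t>1$. There are $s_i\ge0$, at most $\lceil tN\rceil$ of them nonzero, such that*

$$\Phi\le\sum_is_i\xi_i\xi_i^T\le\Big(\frac{\sqrt t+1}{\sqrt t-1}\Big)^2\Phi .$$

## 3. Reduction to an Alignment Matrix

We first reduce conformal networks to flat ones. We then give two elimination procedures. One attains the optimal width, and the other attains any prescribed accuracy.

### 3.1. Removing the Transition Matrices

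**Lemma 3.1.** *If every flat network of rank $d$ and depth $r$ is $(K,C)$-representable, then so is every conformal network of that rank and depth.*

*Proof:* Add $\eta\sum_i|g_i|^2$ to (3). These terms are observations with $a_o=0$. The effective energy converges to $Q$ as $\eta\downarrow0$, so it suffices to treat a fixed $\eta>0$.

Write $A_e=\ell_eO_e$ with $\ell_e>0$ and $O_e$ orthogonal. The matrix $M$ of the scalar form $\sum_ec_e(x_i-\ell_ex_j)^2+\eta|x|^2$ is positive definite and has nonpositive off-diagonal entries. Hence $z=M^{-1}\mathbf 1$ has positive entries. Substituting $g_i=z_ig_i'$ and expanding gives

$$\sum_ec_e|g_i-A_eg_j|^2+\eta\sum_i|g_i|^2=\sum_ec_e\ell_ez_iz_j|g_i'-O_eg_j'|^2+\sum_iz_i|g_i'|^2 .$$

We may therefore assume that $A_e=O_e$ and that the observations include a positive multiple of each $|g_i|^2$.

Fix $\delta>0$. We construct a finite set $\Omega$, orthogonal matrices $U_\omega$ for $\omega\in\Omega$, and permutations $\pi_e$ of $\Omega$ such that

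$$\|U_{\pi_e\omega}-O_eU_\omega\|\le2\delta. \tag{4}$$

Partition the orthogonal group into finitely many Borel sets $B$ of diameter at most $\delta$, and discard those of Haar measure zero. Let $m_B$ be the measure of $B$, and let $t^e_{BB'}$ be the measure of $O_eB\cap B'$. Then

$$\sum_{B'}t^e_{BB'}=m_B,\qquad\sum_Bt^e_{BB'}=m_{B'} .$$

This is a homogeneous linear system with integer coefficients. It therefore has a nonnegative integer solution with the same zero pattern. Using this solution, give $\Omega$ exactly $m_B$ elements of type $B$, and choose $U_\omega\in B$ for each of them. Let $\pi_e$ send $t^e_{BB'}$ elements of type $B$ to elements of type $B'$. Then (4) holds.

Now form a flat network with variables $G_{i\omega}$. For each $e=(i,j)$ and each $\omega$, join $(i,\pi_e\omega)$ to $(j,\omega)$ with weight $c_e$. Place a copy of observation $o$ at $(i(o),\omega)$, with row $\rho_oU_\omega$. Divide the energy by $|\Omega|$ and call the result $E_\delta$. In the variables $g_{i\omega}=U_\omega G_{i\omega}$, the observations have their original rows, and the edges have transition matrices $U_{\pi_e\omega}U_\omega^T$.

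Let $\bar E$ be the energy obtained by replacing these matrices with $O_e$. Its minimum is $Q(f)$: variables independent of $\omega$ give one inequality, and averaging over $\omega$ gives the other by convexity. By (4) and the terms $|g_i|^2$,

$$\big|\sqrt{E_\delta}-\sqrt{\bar E}\big|\le C'\delta\sqrt{\bar E},$$

with $C'$ independent of $\delta$. Thus the effective energies of these flat networks converge to $Q$. ∎

### 3.2. Elimination Along Quaternionic Directions

We would like to solve each observation for the component of $g$ in one common direction $u$. This requires division by $\rho_ou$. For a uniformly random real or complex unit vector $u$ in dimension at least two, $|\rho_ou|^{-2}$ has infinite expectation. Over the quaternions $\mathbb H$, the expectation is finite.

**Lemma 3.2.** *Given finitely many unit rows $\rho_k\in\mathbb H^{1\times d}$, there is a finite list of unit vectors $u\in\mathbb H^d$ such that, for every $k$, all $\rho_ku$ are nonzero and the average of $|\rho_ku|^{-2}$ over the list is at most $2d$.*

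*Proof:* Let $u$ be uniform on the unit sphere of $\mathbb H^d=\mathbb R^{4d}$. The real linear map $u\mapsto\rho_ku$ has four orthonormal rows. Hence $|\rho_ku|^2$ is distributed as $X/(X+Y)$, where $X$ and $Y$ are independent chi-squared variables with $4$ and $4d-4$ degrees of freedom. Since $\mathbb EX^{-1}=1/2$, we have $\mathbb E|\rho_ku|^{-2}=2d-1$. The law of large numbers gives the required list. ∎

**Theorem 3.1.** *Every conformal network of rank $d$ and depth $r$ is $(2^dr,\ 8^dd!)$-representable.*

*Proof:* By Lemma 3.1, we may assume that the network is flat. We prove the statement more generally with $g_i\in\mathbb H^d$, rows $\rho_o\in\mathbb H^{1\times d}$, and real linear maps $a_o:\mathbb R^N\to\mathbb H$ of depth $r$. Squares are then understood as squared moduli. This includes the real case, since for real coefficients the imaginary parts of $g$ can be set to zero.

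We use induction on $d$. Observations with $\rho_o=0$ contribute a form $Q_0$ of width $r$, because $|a_o(f)|^2$ is a sum of four real squares. This settles $d=0$.

Let $d\ge1$. For $\rho\ne0$,

$$|a-\rho g|^2=\min\{|\rho|^2|g'-g|^2:\ \rho g'=a\}.$$

We may thus replace each remaining observation by a new vertex carrying an exact constraint. Eliminate all the old vertices by Lemma 2.1 and normalize the constraints. This gives $Q=Q_0+Q_1$, where

$$Q_1(f)=\min\Big\{\sum_{k<l}c_{kl}|g_k-g_l|^2:\ \rho_kg_k=a_k(f)\Big\},\qquad|\rho_k|=1. \tag{5}$$

Take $u$ from the list in Lemma 3.2 and extend it to a unitary matrix $U$ with first column $u$. Write

$$g_k=U\begin{pmatrix}\sigma_k\\ t_k\end{pmatrix},\qquad\rho_kU=(\alpha_k,\beta_k),\qquad b_k=\alpha_k^{-1}a_k(f),\qquad s_k=\alpha_k^{-1}\beta_k,$$

where $t_k\in\mathbb H^{d-1}$ and $\alpha_k=\rho_ku$. The constraints become $\sigma_k=b_k-s_kt_k$, with $t_k$ free. Put

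$$q_{kl}=b_k-b_l-(s_k-s_l)t_k .$$

Then

$$q_{kl}=\sigma_k-\sigma_l+s_l(t_k-t_l)=\alpha_l^{-1}\rho_l(g_k-g_l).$$

Since $1+|s_l|^2=|\alpha_l|^{-2}$, these two identities give

$$|g_k-g_l|^2\ \le\ 2|\alpha_l|^{-2}|t_k-t_l|^2+2|q_{kl}|^2\ \le\ 4|\alpha_l|^{-2}|g_k-g_l|^2. \tag{6}$$

Multiply the middle expression by $c_{kl}$ and sum. The result is a flat network in the variables $t_k$, of rank $d-1$ and depth $2r$. Let $Q_u$ be its effective energy.

The first inequality in (6) gives $Q_1\le Q_u$. In the second, use the same minimizer of (5) for every $u$. By Lemma 3.2, the average of the $Q_u$ is at most $8dQ_1$. Apply the induction hypothesis to each $Q_u$, average the resulting forms, and add $Q_0$. ∎

### 3.3. Approximation to Arbitrary Accuracy

We now work over $\mathbb R$. The plan is to replace the graph by one whose weighted degrees are controlled by the strengths of the observations. One direction at each vertex is then strongly observed. We temporarily treat that component as data, apply induction, and remove it at the end. The following class of energies is preserved by these operations.

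**Definition 3.1.** A *pinned network* of dimension $p\le d$ and depth $r$ has, at each vertex $k$, a $p$-dimensional subspace $T_k\subset\mathbb R^d$ with orthogonal projection $P_k$, and a linear map $a_k:\mathbb R^N\to T_k^\perp$ of depth $r$. The admissible variables are $g_k\in a_k(f)+T_k$, and the energy is

$$E(f,g)=\sum_{e=(k,l)}c_e|P_l(g_k-g_l)|^2+\sum_kM_k(f,g_k).$$

Here $M_k$ is a finite sum of observations $(a(f)-\rho g_k)^2$, with $\rho=\rho P_k$ and $a$ of depth $r$. The *strength* $\omega_k$ is the sum of $|\rho|^2$ over these observations. The network is *$\kappa$-dominated* if

$$\sum_ec_e|g_k-g_l|^2\le\kappa E(f,g)$$

for all $f$ and all admissible $g$.

A flat network is a $1$-dominated pinned network with $p=d$.

**Lemma 3.3.** *Let $\kappa\ge1$ and $0<\varepsilon\le1$. There are $\kappa'$ and $\Lambda'$, depending only on $d,\kappa,\varepsilon$, with the following property. Given a $\kappa$-dominated pinned network of depth $r$ with effective energy $Q$, there is a $\kappa'$-dominated one of depth $2r$, with the same admissible variables, whose effective energy $Q'$, weights and strengths satisfy*

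$$\frac{Q}{1+2\varepsilon}\le Q'\le(1+2\varepsilon)Q,\qquad\sum_{e\ni k}c'_e\le\Lambda'\omega'_k\quad\text{for all }k .$$

*Proof:* Discard loops. For $e=(k,l)$, write

$$\Delta_e=g_k-g_l,\qquad\theta_e=\|P_k-P_l\|_F,\qquad\nu_e^2=|P_l^\perp\Delta_e|^2+|P_k^\perp\Delta_e|^2 .$$

*Step 1. Adding observations.* Put $\delta=\varepsilon/(2\kappa)$ and add $\delta\sum_ec_e\nu_e^2$ to $E$. This increases $E$ by a factor of at most $1+\varepsilon$. Since $P_l^\perp\Delta_e=P_l^\perp g_k-a_l(f)$, its squared norm is a sum of observations at $k$. They have depth $2r$ and total strength $\|P_l^\perp P_k\|_F^2=\theta_e^2/2$. The same holds with $k,l$ exchanged. Keeping the notation $E,M_k,\omega_k$ for the enlarged network, we have

$$\sum_{e\ni k}c_e\theta_e^2\le\frac{2\omega_k}\delta,\qquad\sum_ec_e\nu_e^2\le\frac1\delta\sum_kM_k,\qquad\sum_ec_e|\Delta_e|^2\le\frac E\delta . \tag{7}$$

*Step 2. Localizing the subspaces.* We will choose first $0<\eta<1/4$ small and then $\Lambda\ge1$ large. Take a finite $\eta/2$-net $\{\Pi_u\}$ of the rank $p$ orthogonal projections in the Frobenius norm. Normalize the vector with entries $\max(\eta-\|P-\Pi_u\|_F,0)$ to a unit vector $\chi(P)$. The map $\chi$ has a Lipschitz constant $L=L(d,\eta)\ge1$. Write $\chi_k=\chi(P_k)$, with entries $\chi_{ku}$.

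Call $e$ *short* if $L\theta_e\le\eta$, and *long* otherwise. Introduce a variable $z_{ku}\in\operatorname{range}\Pi_u$ whenever $\chi_{ku}>0$, and define

$$\begin{aligned}F(f,g,z)={}&\sum_{e\text{ short}}c_e\sum_u\chi_{ku}\chi_{lu}|z_{ku}-z_{lu}|^2+\Lambda\sum_{k,u}\omega_k\chi_{ku}^2|z_{ku}-\Pi_ug_k|^2\\&+\sum_{e\text{ long}}c_e|P_l\Delta_e|^2+\sum_kM_k(f,g_k).\end{aligned} \tag{8}$$

We compare the minima of $F$ and $E$, using

$$\big||\Pi_ux|^2-|P_lx|^2\big|\le\eta|x|^2\qquad\text{if }\chi_{lu}>0. \tag{9}$$

Taking $z_{ku}=\Pi_ug_k$ and using $\chi_k^T\chi_l\le1$ gives

$$\min_{g,z}F\le(1+\eta/\delta)\min_gE. \tag{10}$$

Conversely, fix $g$ and $z$. If $\chi_{ku}>0$, then $\Pi_u:T_k\to\operatorname{range}\Pi_u$ has an inverse of norm at most $2$. Define $h_{ku}\in T_k$ by $\Pi_u(g_k+h_{ku})=z_{ku}$, and put $H_k^2=\sum_u\chi_{ku}^2|h_{ku}|^2$. By (7) and (8),

$$\sum_k\omega_kH_k^2\le\frac{4F}\Lambda,\qquad\sum_ec_e\theta_e^2(H_k^2+H_l^2)\le\frac{8F}{\delta\Lambda}. \tag{11}$$

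When $\chi_{ku}\chi_{lu}>0$, let $\Delta_{eu}=\Delta_e+h_{ku}-h_{lu}$. We have

$$|\Delta_{eu}|\le|z_{ku}-z_{lu}|+|P_l^\perp\Delta_{eu}|+\eta|\Delta_{eu}|,\qquad|P_l^\perp\Delta_{eu}|\le\nu_e+\theta_e|h_{ku}|.$$

The same estimates hold with $k,l$ exchanged, so

$$|\Delta_{eu}|\le2\big(|z_{ku}-z_{lu}|+\nu_e+\theta_e\min(|h_{ku}|,|h_{lu}|)\big).$$

Since $\sum_u\chi_{ku}\chi_{lu}|h_{ku}||h_{lu}|\le H_kH_l$, it follows from (7) and (11) that

$$\sum_{e\text{ short}}c_e\sum_u\chi_{ku}\chi_{lu}|\Delta_{eu}|^2\le12\Big(F+\frac F\delta+\frac{4F}{\delta\Lambda}\Big)\le\frac{72F}\delta . \tag{12}$$

Now set $\bar g_k=g_k+\sum_u\chi_{ku}^2h_{ku}$. This is admissible, and $|\bar g_k-g_k|\le H_k$. For a long edge, put $\bar\Delta_e=\Delta_e$. For a short edge, put

$$s_e=\chi_k^T\chi_l\ge1-\eta^2/2,\qquad\bar\Delta_e=s_e^{-1}\sum_u\chi_{ku}\chi_{lu}\Delta_{eu}.$$

By convexity, (9) and (12),

$$\sum_ec_e|P_l\bar\Delta_e|^2+\sum_kM_k(f,g_k)\le\frac{1+72\eta/\delta}{1-\eta^2/2}\,F. \tag{13}$$

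On a short edge,

$$\bar g_k-\bar g_l-\bar\Delta_e=\sum_u\Big(\chi_{ku}-\frac{\chi_{lu}}{s_e}\Big)\chi_{ku}h_{ku}-\sum_u\Big(\chi_{lu}-\frac{\chi_{ku}}{s_e}\Big)\chi_{lu}h_{lu}.$$

Both coefficient vectors in parentheses have squared norm $s_e^{-2}-1\le4|\chi_k-\chi_l|^2\le4L^2\theta_e^2$. On a long edge, $1<L\theta_e/\eta$. Thus every edge satisfies

$$|\bar g_k-\bar g_l-\bar\Delta_e|\le(2L/\eta)\,\theta_e(H_k+H_l).$$

Replacing $g$ by $\bar g$ changes the vector of observation residuals by a vector of squared norm at most $\sum_k\omega_kH_k^2$. The triangle inequality, (11) and (13) now give

$$\sqrt{E(f,\bar g)}\le\left(\sqrt{\frac{1+72\eta/\delta}{1-\eta^2/2}}+\frac{9L}{\eta\sqrt{\delta\Lambda}}\right)\sqrt F. \tag{14}$$

*Step 3. Eliminating $z$.* For each $u$, the first line of (8) is a graph energy with terminal values $\Pi_ug_k$, where $\chi_{ku}>0$. By Lemma 2.1, $F'=\min_zF$ is obtained by replacing that line with

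$$\sum_u\sum_{k<l}C^u_{kl}|\Pi_u(g_k-g_l)|^2 .$$

The coefficients $C^u_{kl}$ do not depend on the terminal values, so we may estimate them using other values. First give terminal $k$ the value $1$ and all other vertices the value $0$. This shows that the total new weight at $k$, summed over $u$, is at most $\Lambda\omega_k$. Next use terminal values $g_k$ and interior values $g_k+h_{ku}$, with $z$ optimal. By (11) and (12),

$$\sum_u\sum_{k<l}C^u_{kl}|g_k-g_l|^2\le76F'/\delta. \tag{15}$$

Replace $\Pi_u$ by $P_l$ in each new edge, and call the resulting pinned network $E'$. By (9) and (15), $|E'-F'|\le76\eta F'/\delta$. Choose $\eta$, and then $\Lambda$, so that $76\eta/\delta\le1/2$ and so that this estimate, (10), (14) and Step 1 give the asserted comparison of effective energies.

By (7) and (15), $E'$ is $154/\delta$-dominated. Its strengths are the $\omega_k$. By (7), the long edges at $k$ have total weight at most $2L^2\omega_k/(\eta^2\delta)$. We may therefore take $\Lambda'=\Lambda+2L^2/(\eta^2\delta)$. ∎

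The next lemma removes strongly observed variables. It combines Richardson iteration with the standard method of sparse approximation by sampling. All random variables in it take finitely many values.

**Lemma 3.4.** *Let $\Phi(f,h)$ have width $R$ in the variables $(f,h)$, and let $\Phi(0,h)\le A$ for every standard basis vector $h$. Suppose there are random functionals $\xi_k$ of depth $R$ such that*

$$\Phi(f,h)\ge\sum_k\mathbb E\big(h_k-\xi_k(f)\big)^2\qquad\text{for all }f,h. \tag{16}$$

*Then, for every $\varepsilon>0$, the form $Q(f)=\min_h\Phi(f,h)$ is $(K,1+\varepsilon)$-representable with $K=K(R,A,\varepsilon)$.*

*Proof:* Write $\Phi=|Bh-Df|^2$, where each row of $(B,D)$ has at most $R$ nonzero entries. Let $\operatorname{abs}(B)$ denote the matrix of absolute values of the entries. The Cauchy–Schwarz inequality in each row gives $\|\operatorname{abs}(B)\|^2\le b:=RA$. Taking $f=0$ in (16), we obtain $I\le B^TB\le bI$.

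Let $h^*$ be the minimizer and put $y^*=Bh^*-Df$. Then $y^*\perp\operatorname{range}B$ and $|y^*|^2=Q(f)$. The random vector

$$y=B\xi(f)-Df=y^*+B(\xi(f)-h^*)$$

has entries of depth $R^2$. By (16), $\mathbb E|y|^2\le(1+b)Q(f)$.

The symmetric matrix $G=(I-BB^T/b)^m$ fixes $y^*$ and contracts $\operatorname{range}B$. Hence

$$Q(f)\le|G\,\mathbb Ey|^2\le\big(1+b(1-1/b)^{2m}\big)Q(f). \tag{17}$$

Put $\hat G=\operatorname{abs}(G)$, so that $\|\hat G\|\le2^m$. The vector $x=\sum_{j\ge0}(2^{-m-1}\hat G)^j\mathbf 1$ is positive and satisfies $\hat Gx\le2^{m+1}x$ entrywise.

For each nonzero row $i$ of $G$, choose $j$ independently of $\xi$ with probability $p_{ij}=\hat G_{ij}x_j/(\hat Gx)_i$, and put $Y_i=G_{ij}y_j/p_{ij}$. Then $\mathbb EY_i=(G\,\mathbb Ey)_i$. By the symmetry of $\hat G$,

$$\sum_i\mathbb EY_i^2=\sum_{i,j}\hat G_{ij}\frac{(\hat Gx)_i}{x_j}\,\mathbb Ey_j^2\le4^{m+1}(1+b)Q(f).$$

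Let $\bar Y_i$ be the mean of $J$ independent copies of $Y_i$. The probabilities do not depend on $f$, so $\sum_i\mathbb E\bar Y_i^2$ is a form of width $JR^2$. It equals $|G\,\mathbb Ey|^2$ plus a variance of at most $4^{m+1}(1+b)Q(f)/J$. In view of (17), it remains to choose $m$ and then $J$ sufficiently large. ∎

**Theorem 3.2.** *For every $d$, $r$ and $\varepsilon>0$, there is $K=K(d,r,\varepsilon)$ such that every conformal network of rank $d$ and depth $r$ is $(K,1+\varepsilon)$-representable.*

*Proof:* By Lemma 3.1, it suffices to prove the assertion for $\kappa$-dominated pinned networks, with $K$ also depending on $\kappa$. We use induction on their dimension $p$. In this proof, "bounded" means bounded in terms of $d,r,\kappa,\varepsilon$. For $p=0$, the effective energy already has width $r$.

Let $p\ge1$. Apply Lemma 3.3 and work with the resulting network, dropping the primes on its energy, weights and strengths. A vertex with $\omega_k=0$ is isolated and contributes a form of width $2r$, so we set it aside.

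At every other vertex, let $v_k\in T_k$ be a unit eigenvector of $\sum\rho^T\rho$ for its largest eigenvalue $\mu_k$, the sum being over the observations at $k$. Then $\mu_k\ge\omega_k/d$. Write

$$g_k=a_k(f)+\mu_k^{-1/2}h_kv_k+t_k,\qquad t_k\in T_k'=T_k\cap v_k^\perp ,$$

and regard $(f,h)$ as the data. If $P_l'$ is the projection onto $T_l'$, then

$$|P_l(g_k-g_l)|^2=|P_l'(g_k-g_l)|^2+\big(v_l^Tg_k-\mu_l^{-1/2}h_l\big)^2 .$$

The last term is an observation at $k$. The same energy is therefore a $\kappa'$-dominated pinned network of dimension $p-1$ and bounded depth. Let $\tilde Q(f,h)$ be its effective energy. By induction, $\tilde Q\le\Phi\le(1+\varepsilon)\tilde Q$ for some $\Phi$ of bounded width.

We verify the hypotheses of Lemma 3.4. If $f=0$ and $h$ is the $k$-th basis vector, the choice $t=0$ gives

$$\tilde Q(0,h)\le1+\mu_k^{-1}\sum_{e\ni k}c_e\le1+d\Lambda' .$$

Next, $\Phi\ge\tilde Q\ge\sum_k\min_{t_k}M_k$. Eliminate the $p-1$ coordinates of $t_k$ successively by Lagrange's identity,

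$$\min_x\sum_i(y_i-\gamma_ix)^2=\frac{\sum_{i<j}(\gamma_jy_i-\gamma_iy_j)^2}{\sum_i\gamma_i^2},$$

omitting a step when all $\gamma_i$ vanish. Each step at most doubles the depth. We obtain

$$\min_{t_k}M_k=\sum_i\big(\alpha_{ki}h_k-\xi_{ki}(f)\big)^2$$

with $\xi_{ki}$ of bounded depth. Since $v_k$ is an eigenvector, this minimum equals $h_k^2$ when $f=0$. Thus $\sum_i\alpha_{ki}^2=1$. Taking $\xi_k=\xi_{ki}/\alpha_{ki}$ with probability $\alpha_{ki}^2$ gives (16).

By Lemma 3.4, $\min_h\Phi$ is $(K,1+\varepsilon)$-representable with $K$ bounded. After rescaling, the original network is representable with factor $(1+2\varepsilon)^2(1+\varepsilon)^2$. Since $\varepsilon$ is arbitrary, the induction is complete. ∎

The two theorems have the following matrix form.

**Corollary 3.1.** *Let $L$ be a real symmetric matrix with $d\times d$ blocks satisfying $L_{ii}\ge\big(\sum_{j\ne i}\|L_{ij}\|\big)I$. Its Schur complement onto any set of scalar indices, defined by minimizing over the other entries, is $(2^d,8^dd!)$-representable and $(K(d,1,\varepsilon),1+\varepsilon)$-representable for every $\varepsilon>0$.*

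*Proof:* By the singular value decomposition, $-L_{ij}/\|L_{ij}\|$ is a convex combination of orthogonal matrices whenever $L_{ij}\ne0$. Hence $g^TLg$ is a conformal network energy whose observations have $a_o=0$. Add an observation $w(f_v-g_v)^2$ for each retained scalar index $v$, and let $w\to\infty$. ∎

### 3.4. The Hessian Alignment Problem

We now state the main result for the functional (2).

**Theorem 3.3.** *Let $d\ge1$, and let the neighborhoods, local coordinates, weights and orthogonal transition matrices in Definition 2.1 be arbitrary. In each of the following cases there is a matrix $\Phi=\sum_{i=1}^m\xi_i\xi_i^T$ with $\mathcal H^{dis}\le\Phi\le C\,\mathcal H^{dis}$.*

1. *$C=34\cdot8^dd!$, $m\le2N$, and each $\xi_i$ has at most $2^{d+1}$ nonzero entries.*
2. *$C=1+\varepsilon$ for any given $0<\varepsilon\le1$, $m\le C_0N/\varepsilon^2$ with $C_0$ an absolute constant, and the number of nonzero entries of each $\xi_i$ is bounded in terms of $d$ and $\varepsilon$.*

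*Proof:* Apply Theorems 3.1 and 3.2 with $r=2$, using $\varepsilon/3$ in the latter. Then apply Theorem 2.1, with $t=2$ in the first case and with $t$ a sufficiently large absolute multiple of $\varepsilon^{-2}$ in the second. ∎

In particular, the two forms have the same null space, and every eigenvalue is preserved within the factor $C$.

The computed coordinates are also controlled. Suppose $\lambda_{d+2}(\mathcal H^{dis})>0$, and let $f$ be a unit vector in the span of the lowest $d+1$ eigenvectors of $\Phi$. Then $\mathcal H^{dis}(f)\le C\lambda_{d+1}(\mathcal H^{dis})$. The squared distance from $f$ to the corresponding subspace of $\mathcal H^{dis}$ is therefore at most

$$C\,\lambda_{d+1}(\mathcal H^{dis})/\lambda_{d+2}(\mathcal H^{dis}).$$

We next consider the setting of [2]. Let $T=[\tau_1,\dots,\tau_N]$ contain the original coordinates, with $N\ge d+2$ and $\operatorname{rank}[\mathbf 1,T^T]=d+1$. The local coordinates are *exact* if $\theta_v^{(i)}=R_i\tau_v+t_i$ and $O_{ij}=R_iR_j^T$ for some orthogonal $R_i$ and vectors $t_i$.

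Let $\gamma_0$ be the second smallest eigenvalue of the scalar Laplacian

$$L_w(f)=\sum_i\min_b\sum_{v\in S_i}w_{iv}(f_v-b)^2 .$$

Put $\mu_i=\min_x\sum_{v\in S_i}w_{iv}|\tau_v-x|^2$, and let $\gamma_1\ge0$ satisfy

$$\sum_{i<j}c_{ij}(z_i-z_j)^2\ge\gamma_1\min_{\bar z}\sum_i\mu_i(z_i-\bar z)^2\qquad\text{for all }z .$$

We have $\gamma_0>0$ if the neighborhoods cover the data and their intersection graph is connected. We can take $\gamma_1>0$ if the graph of positive weights $c_{ij}$ is connected.

**Corollary 3.2.** *If the local coordinates are exact and $\gamma_0,\gamma_1>0$, both matrices in Theorem 3.3 satisfy*

$$\mathsf{null}(\Phi)=\mathsf{span}([\mathbf 1,T^T]),\qquad\lambda_{d+2}(\Phi)\ge\frac{\gamma_0\gamma_1}{1+\gamma_1}.$$

*Proof:* After changing variables in (2), we may assume $\theta_v^{(i)}=\tau_v$ and $O_{ij}=I$. Affine functions of $\tau$ then have zero energy.

For a general $f$, let $D_1$ and $D_0$ be the first and second sums in (2) at a minimizer. Choose $\bar g$ with $\sum_i\mu_i|g_i-\bar g|^2\le D_1/\gamma_1$. The triangle and Cauchy–Schwarz inequalities give

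$$L_w(f-T^T\bar g)\le\big(\sqrt{D_0}+\sqrt{D_1/\gamma_1}\big)^2\le(1+1/\gamma_1)\,\mathcal H^{dis}(f).$$

The left side is at least $\gamma_0$ times the squared distance from $f$ to $\mathsf{span}([\mathbf 1,T^T])$. ∎

No rigid connectivity in the sense of [2] is required here. The original neighborhoods need not have dimension $d$, and they may overlap in single points.

## 4. Size of Neighborhoods

This section shows that the size $2^{d+1}$ is necessary and that the transition matrices must be restricted. For a positive semidefinite form $Q$ on $\mathbb R^N$, let $Q^{(v)}(f)$ be its minimum over the single entry $f_v$.

**Lemma 4.1.** *If $Q$ is $(N-1,C)$-representable, then $Q\le C\sum_vQ^{(v)}$.*

*Proof:* Each square in the approximating form omits some entry. Group the squares as $\Phi=\sum_v\Phi_v$, with $\Phi_v$ independent of $f_v$. Minimizing the inequality $\Phi_v\le CQ$ over $f_v$ gives $\Phi_v\le CQ^{(v)}$. ∎

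**Theorem 4.1.** *For every $d\ge1$ and $C\ge1$, there is a functional (2), with exact local coordinates and null space $\mathsf{span}([\mathbf 1,T^T])$, that is not $(2^{d+1}-1,C)$-representable.*

*Proof:* Fix $\delta>0$. We first construct a flat network of rank $d$ with $2^d$ vertices, each carrying one observation $w_o(y_o-\rho_og_o)^2$ with $w_o>0$, and a vector $y$ such that

$$Q(y)>1,\qquad Q^{(o)}(y)<\delta\quad\text{for every }o. \tag{18}$$

Here $Q^{(o)}$ is the effective energy with observation $o$ deleted. For $d=0$, take $Q(y)=y^2$ and $y=2$.

To pass from $d$ to $d+1$, keep the graph and use variables $(\sigma_o,g_o)\in\mathbb R^{1+d}$. Replace observation $o$ by

$$2w_o\eta^{-2}(y_o'-\sigma_o)^2+2w_o\eta^{-2}(y_o''-\sigma_o-\eta\rho_og_o)^2,$$

evaluated at $y_o'=0$ and $y_o''=\eta y_o$. With $\sigma_o=\eta\zeta_o$, this becomes

$$2w_o\big[\zeta_o^2+(y_o-\rho_og_o-\zeta_o)^2\big].$$

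Its minimum over $\zeta_o$ is the old observation. The new effective energy is therefore at least $Q(y)$.

If either observation at $o$ is deleted, choose $g$ optimal for $Q^{(o)}(y)$. Choose $\zeta_o$ to annihilate the remaining observation at $o$, and choose every other $\zeta$ to minimize its own pair. These choices do not depend on $\eta$, and the energy is $Q^{(o)}(y)+O(\eta^2)$. Thus (18) persists for small $\eta$.

Finally, move the second observation of each pair to a new vertex, attached to the old one with weight $L$. Eliminating that vertex changes an observation weight $w$ to $(w^{-1}+|\rho|^2/L)^{-1}$. Hence (18) persists for large $L$. This completes the induction, and all rows $\rho_o$ are nonzero when $d\ge1$.

Now give each vertex $o$ its own two-point neighborhood $\{\tau_o,\tau_o+\rho_o^T\}$, with both weights $2w_o$. Choose the $\tau_o$ so that the $N=2^{d+1}$ points are distinct and affinely span $\mathbb R^d$. Use the edge weights of the network as the $c_{ij}$, with $O_{ij}=I$. Then $\mathcal H^{dis}(f)=Q(y)$, where $y_o$ is the difference of the values of $f$ on pair $o$.

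Either entry of a pair can change $y_o$ arbitrarily. So for a suitable $f$, we have $\mathcal H^{dis}(f)>1$ and $(\mathcal H^{dis})^{(v)}(f)<\delta$ for every $v$. These inequalities persist after adding an uncoupled neighborhood of all the points with sufficiently small weights. This makes the null space exactly $\mathsf{span}([\mathbf 1,T^T])$. Lemma 4.1 completes the proof when $\delta<1/(CN)$. ∎

The theorem applies to every choice of positive semidefinite local matrices in (1). In particular, it covers all weighted versions of Hessian LLE and LTSA.

**Theorem 4.2.** *Let $\mathcal G$ be a subgroup of $GL_d(\mathbb R)$.*

1. *If $\sup_{A\in\mathcal G}\|A\|\|A^{-1}\|<\infty$, there is $C$ such that every network of depth $r$ with transitions in $\mathcal G$ is $(2^dr,C)$-representable.*
2. *Otherwise, for every $K$ and $C$, some network of depth $1$ with transitions in $\mathcal G$ is not $(K,C)$-representable.*

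*Proof:* In the first case, the matrices $|\det A|^{-1/d}A$ form a group with compact closure. Averaging gives an invariant inner product. Hence there is an invertible $B$ such that every $BAB^{-1}$ is a positive multiple of an orthogonal matrix. Replacing $|g_i-Ag_j|$ by $|B(g_i-Ag_j)|$ changes the energy by factors depending only on $B$. The network is now conformal in the variables $Bg_i$, and Theorem 3.1 applies.

In the second case, take $A\in\mathcal G$ with a large condition number $\kappa$. Let $x$ and $z$ be the components of $g$ along right singular vectors for the largest and smallest singular values, with $x$ multiplied by $\sqrt\kappa$.

We use two kinds of links. The first is an edge with transition $I$. The second consists of two edges with transition $A$ and a common unobserved vertex, and uses

$$\min_{g_0}\big(|g_0-Ag|^2+|g_0-Ag'|^2\big)=\tfrac12|A(g-g')|^2 .$$

The remaining singular components decouple and will be unobserved, so they may be set to zero. With suitable weights, the two links have energies

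$$(z-z')^2+\kappa^{-1}(x-x')^2\qquad\text{and}\qquad(x-x')^2+\kappa^{-1}(z-z')^2 .$$

Fix an even $N>\max(K,2)$. Join $N$ vertices in a cycle with links of alternating kinds, and put the observation $\big(f_k-(-1)^k(x_k-z_k)\big)^2$ at vertex $k$. Fix $f$ with $\sum_kf_k=1$.

Each kind of link matches the odd vertices with the even ones. Hence $1$ is the sum of the $N$ observation residuals, $N/2$ signed differences of $z$ on links of the first kind, and $N/2$ signed differences of $x$ on links of the second kind. It follows that $Q(f)\ge1/(2N)$.

Now delete one observation. Require $z=z'$ on links of the first kind and $x=x'$ on links of the second kind. This leaves one unknown for each link. The remaining $N-1$ observations can be satisfied successively around the cycle, with values independent of $\kappa$. Thus $Q^{(v)}(f)=O(1/\kappa)$ for every $v$. Lemma 4.1 applies as $\kappa\to\infty$. ∎

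## 5. An Example

Our theorems bound the number of points in each subset. Even on a cycle with unit weights, the diameter of the subsets cannot also be bounded.

**Example 5.1.** Let $\varphi=2\pi/N$ and $\rho_k=(\cos k\varphi,\sin k\varphi)$. Consider

$$Q(f)=\min_{g_k\in\mathbb R^2}\sum_{k\in\mathbb Z/N\mathbb Z}\Big(|g_{k+1}-g_k|^2+(f_k-\rho_kg_k)^2\Big).$$

Taking $g=0$ gives $Q\le I$. Taking $g$ constant shows that each vector $f^{(j)}_k=\cos((k-j)\varphi)$ is a null vector. For $f=\mathbf 1$, symmetry and convexity allow us to take $g_k$ to be the rotation of $g_0$ through $k\varphi$. This gives

$$Q(\mathbf 1)=\frac{N\mu}{1+\mu},\qquad\mu=4\sin^2(\varphi/2).$$

Suppose $Q\le\Phi=\sum_i\xi_i\xi_i^T\le CQ$, with each $\xi_i$ supported on $W$ consecutive vertices. Each $\xi_i$ annihilates the null vectors of $Q$. Choosing $j$ in its support, we obtain

$$(\xi_i^T\mathbf 1)^2=\big(\xi_i^T(\mathbf 1-f^{(j)})\big)^2\le|\xi_i|^2W^5\varphi^4/4 .$$

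Since $\sum_i|\xi_i|^2=\operatorname{tr}\Phi\le CN$, it follows that $CW^5\ge cN^2$ for an absolute constant $c>0$. By contrast, Theorem 3.1 represents $Q$ with four-point subsets and $C=128$ for every $N$.

## 6. Conclusion

We have shown that alignment matrices with linearly many subsets of bounded cardinality reproduce the discrete $\mathcal H$-functional (2) to any relative accuracy, in every dimension and uniformly over all samples and weights. For approximation within a constant factor, the required cardinality is exactly $2^{d+1}$. More generally, a group of transition matrices admits a Kron reduction of bounded width and bounded distortion precisely when its condition numbers are bounded.

The subset size supplied by the proof of Theorem 3.2 is very large, and its correct dependence on $\varepsilon$ remains open. We do not know whether an exact representation is possible with a size depending only on $d$. A construction in nearly linear time would also be of interest.

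## References

[1] D. Donoho, C. Grimes, Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data, Proc. Natl. Acad. Sci. USA 100 (2003) 5591–5596.

[2] Q. Ye, W. Zhi, Discrete Hessian Eigenmaps method for dimensionality reduction, J. Comput. Appl. Math. 278 (2015) 197–212.

[3] S. T. Roweis, L. K. Saul, Nonlinear dimensionality reduction by locally linear embedding, Science 290 (2000) 2323–2326.

[4] M. Belkin, P. Niyogi, Laplacian eigenmaps for dimensionality reduction and data representation, Neural Computation 15 (2003) 1373–1396.

[5] Z. Zhang, H. Zha, Principal manifolds and nonlinear dimensionality reduction via tangent space alignment, SIAM J. Sci. Comput. 26 (2004) 313–338.

[6] L. Lin, C.-W. Chen, A new locally linear embedding scheme in light of Hessian eigenmap, arXiv:2112.09086.

[7] A. Singer, H.-T. Wu, Vector diffusion maps and the connection Laplacian, Comm. Pure Appl. Math. 65 (2012) 1067–1144.

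[8] B. Lin, C. Zhang, X. He, Semi-supervised regression via parallel field regularization, in: Advances in Neural Information Processing Systems 24, 2011.

[9] K. Bredies, K. Kunisch, T. Pock, Total generalized variation, SIAM J. Imaging Sci. 3 (2010) 492–526.

[10] F. Dörfler, F. Bullo, Kron reduction of graphs with applications to electrical networks, IEEE Trans. Circuits Syst. I 60 (2013) 150–163.

[11] E. G. Boman, D. Chen, O. Parekh, S. Toledo, On factor width and symmetric H-matrices, Linear Algebra Appl. 405 (2005) 239–248.

[12] J. Hansen, R. Ghrist, Toward a spectral theory of cellular sheaves, J. Appl. Comput. Topol. 3 (2019) 315–358.

[13] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. A. Spielman, Sparsified Cholesky and multigrid solvers for connection Laplacians, in: Proc. 48th ACM Symposium on Theory of Computing, 2016, pp. 842–850.

[14] J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721.

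[15] P. Shvartsman, Sobolev $L^2_p$-functions on closed subsets of $\mathbb R^2$, Adv. Math. 252 (2014) 22–113.

[16] C. Fefferman, A. Israel, G. K. Luli, Sobolev extension by linear operators, J. Amer. Math. Soc. 27 (2014) 69–145.

[17] Planar Sobolev extension and trace, preprint, arXiv:2612.16956 (2026).

[18] P. Shvartsman, On Lipschitz selections of affine-set valued mappings, Geom. Funct. Anal. 11 (2001) 840–868.

[19] C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal. 28 (2018) 1641–1705.
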